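# A short convergence proof for the least-squares resolution of the implicit Euler scheme for the Navier–Stokes equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemoine and Münch proved that each step of the implicit Euler scheme for the 2D and 3D Navier–Stokes system can be solved by a least-squares (damped Newton) method, under restrictions on the time step and on the data. We give a short proof. For one step, started from the previous velocity and with a small time step, a monotonicity inequality shows that the linearized operator is uniformly coercive on the whole initial sublevel set of the least-squares functional. Quadratic convergence from the first iterate follows. We then obtain convergence uniformly in the time index, on bounded Lipschitz domains, for $H^1_0$ initial velocities and small time steps. In 2D the force belongs to $L^2(0,T;H^{-1})$ and the data may be large. In 3D the force belongs to $L^2(0,T;L^2)$ and the data are small.

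**Mathematics Subject Classification** 35Q30 · 49M15 · 65K10

## 1 Introduction–motivation

Throughout, $\Omega$ is a bounded Lipschitz domain of $\mathbb R^d$, $d\in\{2,3\}$, and $\nu,T>0$. The spaces $H$ and $V$ are the closures, in $L^2(\Omega)^d$ and $H^1_0(\Omega)^d$ respectively, of the smooth compactly supported divergence-free fields. We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the scalar product and norm of $L^2$, and $\|\cdot\|_{H^{-1}}$ for the norm dual to $\|\nabla\cdot\|_2$. We set $b(u,v,w):=\int_\Omega (u\cdot\nabla)v\cdot w$.

Consider the Navier–Stokes system
$$
u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla p=F,\qquad \nabla\cdot u=0,\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=u_0 .
$$
Put $\delta t=T/N$, $t_n=n\delta t$, $\alpha=1/\delta t$, and let $f^n$ be the mean of $F$ over $(t_n,t_{n+1})$. The implicit Euler scheme starts from $y^0=u_0$ and seeks $y^{n+1}\in V$ such that
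$$
\alpha(y^{n+1}-y^n,w)+\nu(\nabla y^{n+1},\nabla w)+b(y^{n+1},y^{n+1},w)=\langle f^n,w\rangle\qquad\forall w\in V. \tag{1}
$$
Each step is thus a steady problem: given $f\in H^{-1}(\Omega)^d$ and $g\in L^2(\Omega)^d$, find $y\in V$ such that
$$
\alpha(y-g,w)+\nu(\nabla y,\nabla w)+b(y,y,w)=\langle f,w\rangle\qquad\forall w\in V. \tag{2}
$$

Equip $V$ with the scalar product $\langle y,w\rangle_V:=\alpha(y,w)+\nu(\nabla y,\nabla w)$. Define $B(u,v)\in V$ and $\ell\in V$ by $\langle B(u,v),w\rangle_V=b(u,v,w)$ and $\langle \ell,w\rangle_V=\langle f,w\rangle+\alpha(g,w)$, and set
$$
\mathcal F(y):=y+B(y,y)-\ell,\qquad L_ye:=e+B(y,e)+B(e,y),\qquad E(y):=\tfrac12\|\mathcal F(y)\|_V^2 .
$$
Then (2) reads $\mathcal F(y)=0$, and $L_y$ is the derivative of $\mathcal F$ at $y$. The idea of solving (2) by minimizing $E$ is due to Bristeau, Pironneau, Glowinski, Periaux and Perrier [2]; the case $\alpha=0$ is analyzed in [9]. For a fixed $m\ge1$, Lemoine and Münch [7] study the algorithm
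$$
y_{k+1}=y_k-\lambda_kY_k,\qquad L_{y_k}Y_k=\mathcal F(y_k),\qquad \lambda_k\in\operatorname*{argmin}_{\lambda\in[0,m]}E(y_k-\lambda Y_k). \tag{3}
$$
In their notation, $-\mathcal F(y)$ is the corrector $v$ and $Y_k$ is $Y_{1,k}$. They prove that, for $y_0=g\in V$ and $\alpha$ large, $y_k$ converges strongly, and eventually quadratically, to the unique solution of (2) [7, Theorem 1]. For small data, they extend the convergence to all the steps of (1) [7, Theorems 2, 4 and 6]. We know of no other proof of these results.

The difficulty is to keep the iterates in a region where $L_y$ is invertible. In [7] this property is first assumed. The decay of $E(y_k)$ is then studied in a damped phase and a quadratic phase, the lengths of all the steps are summed, and the assumption is recovered by a discussion of cases in each dimension.

Our objective is to show that the path of the iterates need not be followed. The inequality that classically gives uniqueness for (2) is used in [7, Proposition 5] around a solution. We use it *around the initial guess*. It then places the entire set $\{E\le E(y_0)\}$ in the good region, and a descent method cannot leave this set. It only remains to compare $\lambda_k$ with $\lambda=1$.

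The ingredients have earlier sources. The quadratic recursion for the residual is that of the Newton–Mysovskikh theorems, in which control of a level set is a customary hypothesis (see [3]). The exact expansion of a quadratic map along the Newton direction appears in [7] and, for matrix equations, in [1, 5]. The decrease of $E$ is used to bound the iterates in [7, (19)] and [8, Lemma 2.14], through the energy estimate. For (2), that bound is centered at $0$, and keeping it in the good region requires $g$ to be small.

Section 2 treats one step, in both dimensions at once. Section 3 deduces the results on the scheme (1); it dispenses with the smallness of the data in 2D and with elliptic regularity in both dimensions. Section 4 concludes. No result of [7] is used in the proofs.

## 2 Analysis of the method for the steady equation

### 2.1 Preliminary results

We use the following standard facts [11, Chapters II and III]. The form $b$ is continuous on $V^3$ and $b(u,v,w)=-b(u,w,v)$, so that $b(u,w,w)=0$. By Ladyzhenskaya's inequalities, there is a constant $c=c(\Omega)>0$ such that, for $u,w\in V$,
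$$
|b(u,u,w)|=|b(u,w,u)|\le
\begin{cases}\sqrt2\,\|u\|_2\|\nabla u\|_2\|\nabla w\|_2,& d=2,\\[2pt]
c\,\|u\|_2^{1/2}\|\nabla u\|_2^{3/2}\|\nabla w\|_2,& d=3.\end{cases} \tag{4}
$$
With $M:=3^{3/4}c/4$, put
$$
\kappa:=\frac1{\nu\sqrt{2\alpha}}\quad(d=2),\qquad \kappa:=\frac{M}{(\alpha\nu^5)^{1/4}}\quad(d=3),\qquad \tau(w):=\kappa\sqrt\nu\,\|\nabla w\|_2 .
$$
The norm $\tau$ is the quantity $\tau_d$ of [7]. Apply to (4) the inequalities $s^{1/2}t^{1/2}\le\frac12(s+t)$ and $s^{1/4}t^{3/4}\le\frac{3^{3/4}}4(s+t)$, with $s=\alpha\|u\|_2^2$ and $t=\nu\|\nabla u\|_2^2$. In both dimensions we get
$$
|b(u,w,u)|\le\tau(w)\|u\|_V^2,\qquad\text{while}\qquad \tau(w)\le\kappa\|w\|_V . \tag{5}
$$

**Lemma 1.** *For all $y,z,e\in V$,*
$$
\mathcal F(y-e)=\mathcal F(y)-L_ye+B(e,e),\qquad \|B(e,e)\|_V\le\kappa\|e\|_V^2, \tag{6}
$$
$$
(1-\tau(z))\,\|y-z\|_V\le\|\mathcal F(y)-\mathcal F(z)\|_V . \tag{7}
$$
*If $\tau(z)<1$, then $L_z$ is invertible and $\|L_z^{-1}\|\le(1-\tau(z))^{-1}$.*

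*Proof.* Bilinearity and (5) give (6). By (5) again,
$$
\langle L_ze,e\rangle_V=\|e\|_V^2+b(e,z,e)\ge(1-\tau(z))\|e\|_V^2,
$$
and the Lax–Milgram lemma gives the last assertion. For $e=z-y$, the left-hand side equals $\langle\mathcal F(z)-\mathcal F(y),e\rangle_V$, by (6) and $b(e,e,e)=0$. This gives (7). $\square$

The useful feature of (7) is that it imposes no restriction on $y$.

### 2.2 Strong and quadratic convergence

**Theorem 1.** *Let $m\ge1$ and let $y_0\in V$ satisfy*
$$
\tau(y_0)\le\tfrac18,\qquad \kappa\|\mathcal F(y_0)\|_V\le\tfrac18 . \tag{8}
$$
*Then (2) has a unique solution $\bar y\in V$, and $\tau(\bar y)<\frac12$. The sequence (3) is well defined and, for any choice of the minimizers $\lambda_k$ and all $k\ge0$,*
$$
\|y_k-\bar y\|_V\le2\|\mathcal F(y_k)\|_V\le\frac{2^{-2^k}}{2\kappa},\qquad
\|y_{k+1}-\bar y\|_V\le\frac92\,\kappa\,\|y_k-\bar y\|_V^2 . \tag{9}
$$

*Proof.* Write $r_k:=\|\mathcal F(y_k)\|_V$ and $S:=\{y\in V:\ \|\mathcal F(y)\|_V\le r_0\}$.

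*The sublevel set.* For $y\in S$, inequality (7) with $z=y_0$ gives $\frac78\|y-y_0\|_V\le2r_0$. Hence
$$
\tau(y)\le\tau(y_0)+\kappa\|y-y_0\|_V\le\tfrac18+\tfrac27<\tfrac12\qquad\forall y\in S. \tag{10}
$$

*The residuals.* If $y_k\in S$, then by (10) and Lemma 1, $Y_k$ exists and $\|Y_k\|_V\le2r_k$. Comparing $\lambda_k$ with $\lambda=0$ shows that $y_{k+1}\in S$. Comparing it with $\lambda=1$ and using (6),
$$
r_{k+1}\le\|\mathcal F(y_k-Y_k)\|_V=\|B(Y_k,Y_k)\|_V\le\kappa\|Y_k\|_V^2\le4\kappa r_k^2 . \tag{11}
$$
So the whole sequence is defined and lies in $S$. Since $4\kappa r_0\le\frac12$, we get $4\kappa r_k\le2^{-2^k}$.

*The limit.* By (7) and (10), $\|y_j-y_k\|_V\le2(r_j+r_k)$. Thus $y_k$ converges to some $\bar y$, and $\mathcal F(\bar y)=0$ by continuity. In particular $\bar y\in S$, so $\tau(\bar y)<\frac12$, and (7) gives $\|y-\bar y\|_V\le2\|\mathcal F(y)\|_V$ for every $y\in V$. This proves uniqueness and the first part of (9).

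Finally, for $e=y_k-\bar y$, identity (6) reads $L_{y_k}(e-Y_k)=B(e,e)$. Therefore $\|Y_k\|_V\le\|e\|_V+2\kappa\|e\|_V^2\le\frac32\|e\|_V$, and (11) yields $\|y_{k+1}-\bar y\|_V\le2r_{k+1}\le\frac92\kappa\|e\|_V^2$. $\square$

We now take $y_0=g\in V$. Following [7], put
$$
c_2(f,g):=\big(\nu\|\nabla g\|_2+\sqrt2\|g\|_2\|\nabla g\|_2+\|f\|_{H^{-1}}\big)^2,
$$
$$
c_3(f,g):=\big(\nu\|\nabla g\|_2+c\|g\|_2^{1/2}\|\nabla g\|_2^{3/2}+\|f\|_{H^{-1}}\big)^2 .
$$

**Corollary 1.** *The conclusions of Theorem 1 hold for $y_0=g\in V$ whenever*
$$
\kappa^2c_d(f,g)/\nu\le\tfrac1{64}. \tag{12}
$$
*In particular, for given $f$ and $g$, they hold for all large $\alpha$.*

*Proof.* For $w\in V$, by (4),
$$
\langle\mathcal F(g),w\rangle_V=\nu(\nabla g,\nabla w)+b(g,g,w)-\langle f,w\rangle\le\sqrt{c_d}\,\|\nabla w\|_2 . \tag{13}
$$
Hence $\|\mathcal F(g)\|_V\le\sqrt{c_d/\nu}$. Also $\nu\|\nabla g\|_2\le\sqrt{c_d}$, that is, $\tau(g)\le\kappa\sqrt{c_d/\nu}$. So (12) implies (8). Lastly, $\kappa\to0$ as $\alpha\to\infty$, while $c_d$ does not depend on $\alpha$. $\square$

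Corollary 1 contains [7, Theorem 1], including its explicit threshold. Indeed, in both dimensions the hypothesis [7, (47)] reads
$$
\frac{\kappa^2c_d(f,g)}{\nu}\le\max\left(\frac{c_1(1-c_1)^3}{8m},\ \frac{c_1^2(1-c_1)^2(1-K)^2}{4m^2}\right)
$$
with $c_1,K\in(0,1)$ and $m\ge1$. The right-hand side never exceeds $\max(\frac{27}{2048},\frac1{64})=\frac1{64}$.

### 2.3 Further comments

1) The proof of Theorem 1 applies to any steps such that $E(y_k-\lambda_kY_k)\le E(y_k-Y_k)$, because (11) already gives $r_{k+1}\le r_k/2$. This includes the Newton method $\lambda_k=1$.

2) For an arbitrary $y_0\in V$, [7, Propositions 6 and 7] give convergence under the assumption that $\tau(y_k)\le c_1<1$ for all $k$. We do not need this, but it also follows from Lemma 1. With $D:=\kappa(1-c_1)^{-2}$, (6) gives
$$
r_{k+1}\le(1-\lambda)r_k+\lambda^2Dr_k^2\qquad\forall\lambda\in[0,1].
$$
Hence $r_k$ decreases to a limit $r$ with $r\le\lambda Dr^2$ for all $\lambda\in(0,1]$, so $r=0$. The choice $\lambda=1$ gives the quadratic decay, and (7) gives the convergence of $y_k$ to the unique solution.

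## 3 Application to the implicit Euler scheme

Let $u_0\in V$. Once $y^n$ is known, let $\mathcal F_n$ be the map $\mathcal F$ for $(f,g)=(f^n,y^n)$, and let $\{y^{n+1}_k\}_{k\ge0}$ be the corresponding sequence (3), started from $y^{n+1}_0=y^n$. We shall establish the following property.

> **(P)** For every $n\in\{0,\dots,N-1\}$, equation (1) has a unique solution $y^{n+1}\in V$. The sequence $\{y_k^{n+1}\}_{k\ge0}$ is well defined and converges strongly to it, with the estimates (9).

The constants in (9) do not depend on $n$, so this convergence is uniform in the time index. By Theorem 1, it suffices to check (8) at each time step.

### 3.1 Two dimensional case

For $F\in L^2(0,T;H^{-1}(\Omega)^2)$, set
$$
R^2:=\|u_0\|_2^2+\frac1\nu\int_0^T\|F\|_{H^{-1}}^2,\qquad \eta^2:=\frac1\nu\max_{0\le n<N}\int_{t_n}^{t_{n+1}}\|F\|_{H^{-1}}^2 .
$$

**Theorem 2.** *Let $d=2$, $u_0\in V$ and $F\in L^2(0,T;H^{-1}(\Omega)^2)$.*

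*(i) If $R\le\nu/16$ and $\tau(u_0)\le1/16$, then (P) holds.*

*(ii) For data of any size, (P) holds for all $\delta t$ below a positive threshold depending on the data.*

*Proof.* Suppose that $y^0,\dots,y^n$ have been constructed. Testing step $j$ of (1) with $y^{j+1}$ gives
$$
\|y^{j+1}\|_2^2+2\nu^2\tau(y^{j+1})^2\le\|y^j\|_2^2+\frac1\nu\int_{t_j}^{t_{j+1}}\|F\|_{H^{-1}}^2, \tag{14}
$$
and by summation
$$
\|y^n\|_2^2+2\nu^2\sum_{j=1}^n\tau(y^j)^2\le R^2 . \tag{15}
$$
Consequently, condition (12) for $(f^n,y^n)$ is satisfied as soon as
$$
\tau(y^n)\Big(1+\frac{\sqrt2R}{\nu}\Big)+\frac{\eta}{\sqrt2\,\nu}\le\frac18 . \tag{16}
$$

(i) Here $\eta\le R\le\nu/16$, and $\tau(y^n)\le1/16$ by hypothesis or by (15). So (16) holds at every step.

(ii) We use the discrete form of the classical estimate of $u_t$ (see [11, Chapter III]). Extend $F$ to negative times by the constant value $f^{-1}:=-\nu\Delta u_0+(u_0\cdot\nabla)u_0\in H^{-1}(\Omega)^2$, and put $y^{-1}:=u_0$. Then (1) also holds for $n=-1$. Set
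$$
\omega^2:=\frac1\nu\int_0^T\|F(t)-F(t-\delta t)\|_{H^{-1}}^2\,dt,\qquad \theta:=\frac1{16}\Big(1+\frac{\sqrt2R}\nu\Big)^{-1},\qquad G:=e^{1+2R^2/\nu^2}.
$$
As $\delta t\to0$, the quantities $\tau(u_0)$, $\eta$ and $\omega$ tend to zero, the last by continuity of translations in $L^2$. We take $\delta t$ so small that
$$
\tau(u_0)\le\theta,\qquad \eta\le\nu/16,\qquad 2RG\omega+\eta^2\le2\nu^2\theta^2 .
$$

Assume that $\tau(y^j)\le\theta$ for $0\le j\le n$. Then (16) holds, and Corollary 1 provides $y^{n+1}$. It remains to prove that $\tau(y^{n+1})\le\theta$.

Let $z^j:=y^{j+1}-y^j$, so that $z^{-1}=0$. For $0\le j\le n$, subtract steps $j$ and $j-1$ of (1) and test with $z^j$. By (4),
$$
\begin{aligned}
\alpha(z^j-z^{j-1},z^j)+\nu\|\nabla z^j\|_2^2&=\langle f^j-f^{j-1},z^j\rangle-b(z^j,y^j,z^j)\\
&\le\big(\|f^j-f^{j-1}\|_{H^{-1}}+\sqrt2\|\nabla y^j\|_2\|z^j\|_2\big)\|\nabla z^j\|_2 .
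\end{aligned}
$$
Young's inequality turns this into
$$
\big(1-4\tau(y^j)^2\big)\|z^j\|_2^2\le\|z^{j-1}\|_2^2+\frac{\delta t}\nu\|f^j-f^{j-1}\|_{H^{-1}}^2 .
$$
The last terms have sum at most $\omega^2$, and $(1-s)^{-1}\le e^{2s}$ for $s\in[0,\frac12]$. In view of (15),
$$
\|z^n\|_2^2\le\omega^2\exp\Big(8\sum_{j=0}^n\tau(y^j)^2\Big)\le G^2\omega^2 .
$$
Finally, (14) and $\|y^n\|_2,\|y^{n+1}\|_2\le R$ give $2\nu^2\tau(y^{n+1})^2\le2R\|z^n\|_2+\eta^2\le2\nu^2\theta^2$. $\square$

Part (i) contains [7, Theorem 2]. The quantity $c(u_0,F)$ defined there is at least $\max(2\nu^3\tau(u_0)^2,\,2\nu R^2)$, so that $c(u_0,F)\le\nu^3/128$ suffices. Part (ii) contains [7, Theorem 4] and removes its assumption on the size of the data.

### 3.2 Three dimensional case

We estimate $y^n$ in the critical space of Fujita and Kato [4]. As in Monniaux's work [10] on the continuous problem, this requires no smoothness of $\partial\Omega$. As in [6, 12], a rough bound on $y^{n+1}$ comes first and allows the nonlinear term to be absorbed. Here Theorem 1 supplies that bound.

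Since $V$ is dense and compactly embedded in $H$, there is an orthonormal basis $\{\phi_i\}\subset V$ of $H$ with $(\nabla\phi_i,\nabla w)=\mu_i(\phi_i,w)$ for all $w\in V$, where $0<\mu_1\le\mu_2\le\cdots$. Put $[w]_s^2:=\sum_i\mu_i^s(w,\phi_i)^2$. For $w\in V$ we have $[w]_0=\|w\|_2$ and $[w]_1=\|\nabla w\|_2$, and the Cauchy–Schwarz inequality gives
$$
[w]_1^2\le[w]_{1/2}[w]_{3/2},\qquad [w]_{1/2}^2\le[w]_0[w]_1\le\beta^2\|w\|_V^2,\qquad\beta:=(\alpha\nu)^{-1/4}. \tag{17}
$$
Note that $\kappa=M\beta/\nu$. Interpolation between the embeddings $H\subset L^2$ and $V\subset L^6$ bounds $\|w\|_{L^3}$ by a constant times $[w]_{1/2}$ (see [10, Remark 2.5]). Moreover $|b(u,u,w)|\le\|u\|_{L^6}\|\nabla u\|_2\|w\|_{L^3}$. We may therefore fix $\gamma=\gamma(\Omega)\ge\max(1,M)$ such that, for $u,w\in V$,
$$
\|w\|_2\le\gamma[w]_{1/2},\qquad[w]_{1/2}\le\gamma[w]_1,\qquad|b(u,u,w)|\le\gamma[u]_1^2[w]_{1/2}. \tag{18}
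$$

**Theorem 3.** *Let $d=3$ and $C:=(1152\gamma^4)^{-1}$. Assume that $u_0\in V$ and $F\in L^2(0,T;L^2(\Omega)^3)$ satisfy*
$$
\|F\|_{L^2(0,T;L^2(\Omega)^3)}^2+\nu\|\nabla u_0\|_2^2\le C\nu^3 .
$$
*Then (P) holds whenever $\nu\,\delta t\le1$.*

*Proof.* Set
$$
\rho:=\frac\nu{24\gamma},\qquad\rho_n^2:=[u_0]_{1/2}^2+\frac{2\gamma^2}\nu\int_0^{t_n}\|F\|_2^2 .
$$
The hypothesis gives $\rho_n^2\le2\gamma^2C\nu^2=\rho^2$. We show by induction that
$$
[y^n]_{1/2}\le\rho_n,\qquad\beta^2\nu\,[y^n]_1^2\le\rho^2 . \tag{19}
$$
This holds for $n=0$, since $\beta^2\nu=\sqrt{\nu\delta t}\le1$ and $[u_0]_1^2\le C\nu^2\le\rho^2$.

Assume (19) for some $n<N$. We have $\gamma^2\beta^4\|f^n\|_2^2=\gamma^2\nu^{-1}\delta t\|f^n\|_2^2\le\rho^2$. The identity in (13), together with (17) and (18), then gives
$$
\beta\|\mathcal F_n(y^n)\|_V\le\beta\sqrt\nu\,[y^n]_1+\gamma\beta^2[y^n]_1^2+\gamma\beta^2\|f^n\|_2\le\rho+\frac{\gamma\rho^2}\nu+\rho\le3\rho .
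$$
Hence $\kappa\|\mathcal F_n(y^n)\|_V\le3M\rho/\nu\le\frac18$, and likewise $\tau(y^n)\le M\rho/\nu\le\frac18$. Theorem 1 applies and provides $y:=y^{n+1}$. By (9) with $k=0$,
$$
[y]_{1/2}\le\rho+\beta\|y-y^n\|_V\le7\rho\le\frac\nu{2\gamma}. \tag{20}
$$

Let $P_Jy:=\sum_{i\le J}(y,\phi_i)\phi_i$. Test (1) with $w=\sum_{i\le J}\mu_i^{1/2}(y,\phi_i)\phi_i$, for which $[w]_{1/2}=[P_Jy]_{3/2}$. By (18),
$$
\frac\alpha2\big([P_Jy]_{1/2}^2-[y^n]_{1/2}^2\big)+\nu[P_Jy]_{3/2}^2\le\gamma\big([y]_1^2+\|f^n\|_2\big)[P_Jy]_{3/2}.
$$
Using Young's inequality and letting $J\to\infty$, we find that $[y]_{3/2}$ is finite and that
$$
[y]_{1/2}^2+\nu\delta t\,[y]_{3/2}^2\le[y^n]_{1/2}^2+\frac{2\gamma^2\delta t}\nu\big([y]_1^4+\|f^n\|_2^2\big).
$$
By (17) and (20), $\frac{2\gamma^2}\nu[y]_1^4\le\frac\nu2[y]_{3/2}^2$. Therefore
$$
[y]_{1/2}^2+\frac{\nu\delta t}2[y]_{3/2}^2\le\rho_{n+1}^2 .
$$
The left-hand side is at least $\sqrt{\nu\delta t}\,[y]_{1/2}[y]_{3/2}\ge\beta^2\nu[y]_1^2$. Both parts of (19) follow for $n+1$. $\square$

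This proves [7, Theorem 6], in which $C$ is likewise a small constant depending on $\Omega$. The proof given there goes through $H^2$ regularity on a $C^2$ domain and Schauder's fixed point theorem. Neither is needed here.

## 4 Conclusions and perspectives

The convergence theorems of [7] follow from one observation: under (8), the linearized operator is uniformly coercive on the set $\{E\le E(y_0)\}$. Existence and uniqueness of the solution come out of the same argument as the quadratic rate, and the time-dependent problem reduces to checking (8) at each step.

The proof also shows that, under the hypothesis of [7, Theorem 1], the undamped Newton method already converges. The greater robustness of the line search seen in the experiments of [7] for small viscosities therefore occurs outside this regime. Our argument does not explain it.
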